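# Hard and soft thresholding in Broyden rank reduction: a cube-root law and local convergence

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Broyden rank reduction method and its dynamical variant limit the storage of Broyden's method by deleting small singular values of the update matrix. Their local convergence theory for nonlinear systems assumes that the deleted values are of the order of the step. We study both methods without this assumption, in exact arithmetic and near a regular root. If the initial Jacobian error has norm $\delta$, the error after $k$ iterations is at most $\delta(1+3k)^{1/3}$, apart from a term due to nonlinearity, and this order of growth is attained. For every memory $p\ge2$, both methods can break down on a fixed smooth system of dimension $5p$, from data arbitrarily close to the root and its Jacobian. Subtracting the largest deleted singular value from the retained ones restores local linear convergence and yields an *a priori* bound on the rate. Suppose that one singular value is deleted at a time, and that the singular values of the initial Jacobian error are bounded by a small multiple of $j^{-b}$ with $0<b<1$. Then the worst-case convergence factor is of order $p^{-b}$ for the new method, while for the original method it does not tend to zero as $p$ grows.

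**Keywords:** Limited memory Broyden method; rank reduction; singular value thresholding; bounded deterioration; local convergence

**AMS Classification:** 65H10; 65F55; 65Y20

## 1. Introduction

We are concerned with large systems of equations

$$F(x)=0,\qquad F:\mathbb R^n\to\mathbb R^n, \tag{1}$$

under the classical assumptions (CA):

- $F$ is of class $C^1$ on an open convex set $\mathcal D$ containing a root $x_*$;
- $A=F'(x_*)$ is invertible, and we put $\beta=\|A^{-1}\|$;
- $\|F'(x)-A\|\le\gamma\|x-x_*\|$ on $\mathcal D$.

Broyden's method [1] computes

$$B_ks_k=-F(x_k),\qquad x_{k+1}=x_k+s_k,\qquad B_{k+1}=B_k+(y_k-B_ks_k)\frac{s_k^T}{s_k^Ts_k}, \tag{2}$$

where $y_k=F(x_{k+1})-F(x_k)$. It is *locally convergent*: the iterates are defined and tend to $x_*$ whenever $(x_0,B_0)$ is close enough to $(x_*,A)$. The reason is bounded deterioration: an update increases $\|B_k-A\|$ by at most a multiple of the current errors. The convergence is superlinear [2, 3].

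For large $n$, one stores only the update matrix $Q_k=B_k-B_0$, in factored form and with rank at most $p$. When the memory is full, the Broyden rank reduction (BRR) method of van de Rotten and Verduyn Lunel [4, 5] deletes the $p$-th singular value of $Q_k$. The dynamical (DBRR) method of Ouarit, Souissi and Ziani [6] also deletes all singular values below $\varepsilon\sigma_1(Q_k)$. Its purpose is to choose the rank from a prescribed accuracy $\varepsilon$. Local superlinear convergence is proved in [6] under the hypothesis

$$\|R_k\|\le\alpha\|s_k\|, \tag{3}$$

where $R_k$ is the deleted matrix.

The algorithm does nothing to enforce (3). Ziani and Guyomarc'h [7] obtain superlinear convergence by letting the memory grow, and [5] contains convergence results for linear systems. Rate results for other limited memory methods also place hypotheses on the approximation errors met during the run [8, 9]. To our knowledge, two basic questions have remained open. Is rank reduction with fixed memory locally convergent under (CA) alone? What rate is guaranteed by a given choice of $p$ and $\varepsilon$?

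Let $\delta=\|A-B_0\|$. We show that, apart from the usual nonlinear terms, truncation errors accumulate according to the law

$$\|B_k-A\|^3\le\delta^3+3\delta^2\sum_{j<k}\|R_j\|,$$

and that the constant $3$ is optimal. Near the root, BRR and DBRR therefore contract for a number of iterations of order $(\beta\delta)^{-3}$. After that they can break down, so neither method is locally convergent. Moreover, for every $p$, BRR can be as slow as the chord method $B_k\equiv B_0$, even when $A-B_0$ is arbitrarily close to a matrix of rank two. These are worst-case statements in exact arithmetic, and the examples are smooth but not affine.

Replacing hard by soft thresholding restores local convergence and gives a rate bound in terms of $p$, $\varepsilon$ and the singular values of $A-B_0$.

Several ingredients come from earlier work. Soft thresholding of singular values is familiar from matrix completion [10]. Shrinking by the first discarded singular value, and accounting for the mass removed, is the idea of the Frequent Directions sketch [11]. It is also known in matrix sketching that large old singular values can block new information under hard truncation [12]. Here we show that rank reduction itself creates such singular values, of unbounded size relative to $\delta$. The passage from a Frobenius norm estimate to a rate follows [2, 13]. Prescribing the iterates first and interpolating the function afterwards is a standard device for counterexamples; see [14].

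Section 2 presents the method and the upper bounds. Section 3 constructs the worst-case problems.

## 2. The proposed method

The following algorithm contains the old and the new methods. For $\kappa=0$ it is DBRR, which is BRR when $\varepsilon=0$. The proposed method is $\kappa=1$. It needs the same storage and one singular value decomposition per reduction.

**Algorithm 1.** *Choose $x_0$, $B_0$, $2\le p\le n$, $0\le\varepsilon<1$ and $\kappa\in\{0,1\}$. Set $Q_0=0$ and $m=0$. For $k=0,1,\dots$, while $F(x_k)\ne0$:*

1. *With $B_k=B_0+Q_k$, solve $B_ks_k=-F(x_k)$. Set $x_{k+1}=x_k+s_k$ and $y_k=F(x_{k+1})-F(x_k)$.*
2. *If $m<p$, set $\tilde Q_k=Q_k$ and $\tau_k=0$. If $m=p$, perform a reduction:*
   - *compute the singular value decomposition $Q_k=\sum_{i=1}^p\sigma_iu_iv_i^T$;*
   - *let $q$ be the least $i\in\{1,\dots,p-1\}$ with $\sigma_{i+1}<\varepsilon\sigma_1$, or $q=p-1$ if there is none;*
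   - *set $\tau_k=\sigma_{q+1}$, $\ \tilde Q_k=\sum_{i=1}^q(\sigma_i-\kappa\tau_k)u_iv_i^T$ and $m=q$.*
3. *Set $Q_{k+1}=\tilde Q_k+\big(y_k-(B_0+\tilde Q_k)s_k\big)s_k^T/(s_k^Ts_k)$ and $m=m+1$.*

We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and put

$$K=A-B_0,\quad E_k=K-Q_k=A-B_k,\quad \tilde E_k=K-\tilde Q_k,\quad R_k=Q_k-\tilde Q_k,\quad e_k=x_k-x_*.$$

Thus $\|K\|=\delta$ and $\|R_k\|=\tau_k$. We assume that the closed ball of radius $\|e_0\|$ about $x_*$ lies in $\mathcal D$. Asymptotic statements refer to runs that do not stop at the root.

With $d_k=s_k/\|s_k\|$ and $\pi_k=(y_k-As_k)/\|s_k\|$, step 3 reads

$$Q_{k+1}=\tilde Q_k(I-d_kd_k^T)+(Kd_k+\pi_k)d_k^T,\qquad E_{k+1}=\tilde E_k(I-d_kd_k^T)-\pi_kd_k^T. \tag{4}$$

Integrating $F'-A$ along segments gives

$$\nu_k:=\|\pi_k\|\le\tfrac\gamma2(\|e_k\|+\|e_{k+1}\|),\qquad \|F(x_k)-Ae_k\|\le\tfrac\gamma2\|e_k\|^2. \tag{5}$$

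We have $B_ke_{k+1}=-E_ke_k-(F(x_k)-Ae_k)$, and $\|B_k^{-1}\|\le\beta/(1-\beta\|E_k\|)$ when $\beta\|E_k\|<1$. Hence

$$\beta\|E_k\|\le\tfrac14,\ \ \beta\gamma\|e_k\|\le\tfrac14\quad\Longrightarrow\quad B_k\text{ is invertible and }\|e_{k+1}\|\le\tfrac12\|e_k\|. \tag{6}$$

Let $V_k=\sum_{j<k}\nu_j$. If each of the first $k$ steps at least halves the error, then $V_k\le\frac32\gamma\|e_0\|$.

The triangle inequality gives $\|\tilde E_k\|\le\|E_k\|+\tau_k$, which is the estimate that leads to hypothesis (3). The next lemma improves it whenever $\|\tilde E_k\|>\delta$.

**Lemma 1.** *If $\tilde E_k\neq0$, then*

$$\|\tilde E_k\|\le\|E_k\|+\tau_k\left(\frac{(1+\kappa)\delta^2}{\|\tilde E_k\|^2}-\kappa\right). \tag{7}$$

**Proof.** We may assume that a reduction takes place, and we drop the index $k$. For a square matrix $X$, let
$$\mathcal H(X)=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}.$$
Its largest eigenvalue is $\|X\|$. A singular triple $(\sigma,u,v)$ of $X$ gives eigenvectors $(u,\pm v)$ with eigenvalues $\pm\sigma$.

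Let $z$ be a unit eigenvector of $\mathcal H(\tilde E)$ for the eigenvalue $\|\tilde E\|$. Then

$$\big(\mathcal H(\tilde Q)+\|\tilde E\|I\big)z=\mathcal H(K)z.$$

Apply the spectral projector $\Pi$ of $\mathcal H(\tilde Q)$ for its nonnegative eigenvalues. This gives $\|\tilde E\|\,\|\Pi z\|\le\delta$.

The range of $I-\Pi$ is spanned by vectors $(u_i,-v_i)$ with $i\le q$. On this space $\mathcal H(R)=-\kappa\tau I$. Since $\mathcal H(R)$ is symmetric with norm $\tau$,

$$z^T\mathcal H(R)z\le\tau\|\Pi z\|^2-\kappa\tau\big(1-\|\Pi z\|^2\big).$$

Finally, $\tilde E=E+R$ gives $\|\tilde E\|\le\|E\|+z^T\mathcal H(R)z$. □

For hard thresholding we obtain the cube-root law.

**Theorem 1.** *Let (CA) hold and $\kappa=0$. As long as the iterates are defined and lie in $\mathcal D$,*

$$\|E_k\|\le\Big(\delta^3+3\delta^2\sum_{j<k}\tau_j\Big)^{1/3}+V_k\le\delta(1+3k)^{1/3}+2V_k. \tag{8}$$

*If $\beta\gamma\|e_0\|\le1/24$, then $B_k$ is invertible and $\|e_{k+1}\|\le\|e_k\|/2$ for every $k$ with $(1+3k)(8\beta\delta)^3\le1$.*

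**Proof.** If $\|\tilde E_k\|>\|E_k\|$, Lemma 1 gives

$$\|\tilde E_k\|^3-\|E_k\|^3\le3\|\tilde E_k\|^2\big(\|\tilde E_k\|-\|E_k\|\big)\le3\delta^2\tau_k.$$

By (4), we therefore always have $\|E_{k+1}\|\le(\|E_k\|^3+3\delta^2\tau_k)^{1/3}+\nu_k$. For $c\ge0$, the function $t\mapsto(t^3+c)^{1/3}$ is increasing and $1$-Lipschitz on $[0,\infty)$. The first inequality in (8) follows by induction.

Equation (4) also gives $\|Q_{k+1}\|_*\le\|Q_k\|_*-\tau_k+\delta+\nu_k$. Hence $\sum_{j<k}\tau_j\le k\delta+V_k$. With $X=\delta(1+3k)^{1/3}\ge\delta$ we have $X^3+3\delta^2V_k\le(X+V_k)^3$, which proves the second inequality.

The last assertion follows by induction from (6), because (8) gives $\beta\|E_k\|\le\frac18+3\beta\gamma\|e_0\|\le\frac14$. □

For soft thresholding the bracket in (7) changes sign at $\sqrt2\,\delta$, and this restores bounded deterioration. Put $S_p=\sigma_1(K)+\dots+\sigma_p(K)$.

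**Theorem 2.** *Let (CA) hold, $\kappa=1$, $\beta\delta\le1/8$ and $\beta\gamma\|e_0\|\le1/24$. Then, for all $p$ and $\varepsilon$, every $B_k$ is invertible,*

$$\|E_k\|\le\sqrt2\,\delta+\tfrac32\gamma\|e_0\|,\qquad\|e_{k+1}\|\le\tfrac12\|e_k\|, \tag{9}$$

*and*

$$\limsup_{k\to\infty}\|e_k\|^{1/k}\le5\beta\min\Big\{\frac{S_p}{p},\ \sqrt{S_p\,\sigma_p(K)}\Big\}+2\sqrt{\varepsilon\beta S_p}. \tag{10}$$

*If $\sum_k\tau_k<\infty$, in particular if (3) holds, the convergence is Q-superlinear.*

**Proof.** Lemma 1 gives $\|\tilde E_k\|\le\max\{\|E_k\|,\sqrt2\,\delta\}$. By (4), $\|E_k\|\le\sqrt2\,\delta+V_k$. Since $\sqrt2/8+1/16<1/4$, induction with (6) proves (9). In particular, $\sum\nu_k<\infty$ and $\beta\|Q_k\|\le3/8$.

Let $\eta_k=\|\tilde E_kd_k\|$. From $Ae_{k+1}=E_ks_k-(F(x_k)-Ae_k)$ and $\|s_k\|\le\frac32\|e_k\|$ we get

$$\frac{\|e_{k+1}\|}{\|e_k\|}\le\tfrac32\beta(\eta_k+\tau_k)+\tfrac12\beta\gamma\|e_k\|. \tag{11}$$

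By (4), $\|E_{k+1}\|_F^2=\|\tilde E_k\|_F^2-\eta_k^2+\nu_k^2$. The matrix $R_k$ has rank at most $p$, and $\langle R_k,\tilde Q_k\rangle\ge0$. Von Neumann's trace inequality therefore gives

$$\|\tilde E_k\|_F^2-\|E_k\|_F^2=2\langle R_k,K-\tilde Q_k\rangle-\|R_k\|_F^2\le2S_p\tau_k.$$

Summing,

$$\sum_{j<k}\eta_j^2\le\|K\|_F^2+\sum_{j<k}\nu_j^2+2S_p\sum_{j<k}\tau_j. \tag{12}$$

If $\sum\tau_k<\infty$, then $\eta_k+\tau_k\to0$, and (11) gives superlinear convergence.

To prove (10), call a reduction *forced* if no index passes the test $\sigma_{i+1}<\varepsilon\sigma_1$. Define

$$h^2=\limsup\frac1k\sum_{j<k}\eta_j^2,\qquad t=\limsup\frac1k\sum_{j<k}\tau_j,\qquad t_1=\limsup\frac1k\sum_{j<k,\ j\text{ forced}}\tau_j.$$

These numbers are finite. A reduction that is not forced has $\tau_k\le3\varepsilon/(8\beta)$, so (12) gives

$$h^2\le2S_pt_1+\frac{3\varepsilon S_p}{4\beta}. \tag{13}$$

We bound $t_1$ in two ways. First, an update raises $\|Q\|_*$ by at most $\eta_k+\nu_k$, while a reduction lowers it by at least $(q+1)\tau_k$. We always have $q+1\ge2$, and $q+1=p$ in a forced reduction. By the Cauchy–Schwarz inequality,

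$$t\le h/2,\qquad t_1\le h/p.$$

Second, let $P$ project onto the orthogonal complement of the first $p-1$ left singular vectors of $K$. By (4), an update raises $\|PQ\|_F^2$ by at most $(\sigma_p(K)+\nu_k)^2$. No reduction raises it, and a forced reduction lowers it by

$$\sum_{i=1}^p\big(\sigma_i^2-(\sigma_i-\tau_k)^2\big)\|Pu_i\|^2\ge\tau_k^2\sum_{i=1}^p\|Pu_i\|^2\ge\tau_k^2.$$

The Cauchy–Schwarz inequality now gives $t_1\le\sigma_p(K)$.

Inserting both bounds in (13), we find

$$h\le\min\Big\{\frac{2S_p}p,\ \sqrt{2S_p\,\sigma_p(K)}\Big\}+\sqrt{\frac{3\varepsilon S_p}{4\beta}}.$$

By (11) and the inequality of arithmetic and geometric means, $\limsup\|e_k\|^{1/k}\le\frac32\beta(h+t)\le\frac94\beta h$. This proves (10). □

## 3. Worst-case results

Let $\mathcal F$ be the set of $C^\infty$ maps $F:\mathbb R^n\to\mathbb R^n$ with $F(0)=0$ and $\|F'(x)-I\|\le\min\{\frac12,\|x\|\}$ for all $x$. Such a map has the single root $0$ and satisfies (CA) with $A=I$ and $\beta=\gamma=1$.

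**Theorem 3.** *Let $\kappa=0$, $p\ge2$, $0\le\varepsilon<1$ and $n=5p$.*

*(a) For $0<\delta\le1/10$ and $c_0<3$, there are $F\in\mathcal F$, $x_0$ and $B_0$ with $\|K\|=\delta$ such that $\sum\|x_k\|<\infty$ and, for infinitely many $k$,*

$$\|E_k\|^3\ge c_0\delta^2\sum_{j<k}\tau_j\qquad\text{and}\qquad\|E_k\|\ge c_1\delta k^{1/3}.$$

*Here $c_1>0$ depends only on $p$, $\varepsilon$ and $c_0$.*

*(b) There are one map $F\in\mathcal F$ and a sequence of data $(x_0,B_0)\to(0,I)$ for each of which the algorithm breaks down. More precisely, $B_ks=-F(x_k)$ has no solution for some $k\le C\|I-B_0\|^{-3}$, where $C$ depends only on $p$ and $\varepsilon$.*

*(c) For $0<\rho<1/2$ and $0<\delta_0\le\min\{\rho,1/10\}$, there are $F\in\mathcal F$, $x_0$ and $B_0$ with $\|K\|=\rho/(1-\rho)$ such that $\|x_{k+1}\|=\rho\|x_k\|>0$ for all large $k$. If $\varepsilon=0$, then $\sigma_3(K)\le\delta_0$. If $\varepsilon>0$, then every reduction satisfies $\tau_k<\varepsilon\sigma_1(Q_k)$.*

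*In (a) and (c), $x_0$ can be taken arbitrarily small.*

All three parts use one construction. Each truncation turns the leading left singular vector of a block of $Q_k$ slightly, and we choose the steps so that these turns steadily increase the error. We describe the construction first and then complete the proof in Problems 1–3.

**Stages.** We prescribe the residuals $F(x_k)$ before defining $F$. A *stage* starts with a residual $t\xi$, where $\xi\ne0$ and $t>0$ are ours to choose. We run the algorithm with $y_k=s_k$, so that each step is added to the residual.

The stage ends when a step $s$ equals minus the current residual. We then declare the next residual to be $t'\xi'$ instead of $0$, and a new stage begins. The only effect on the matrices is that the last update acquires the additional *link term*

$$t'\xi's^T/\|s\|^2. \tag{14}$$

We also allow a final stage with no link after it.

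**Lemma 2.** *Suppose that all stages, except possibly a final one, are finite. Suppose that the residuals of stage $j$ are nonzero and have norm at most $C_jt_j$, with $C_j$ independent of $t_j$. If each $t_j$ is small enough in terms of the earlier stages, the prescribed steps and residuals are realized by some $F\in\mathcal F$ and an arbitrarily small $x_0$. A sequence of runs, each with finitely many iterations, can be realized by a single $F$.*

**Proof.** Put $z_j=\sum_{i>j}t_i\xi_i$. Define the iterates of stage $j$ to be $z_j$ plus its residuals. The last step of that stage lands at $z_j=z_{j+1}+t_{j+1}\xi_{j+1}$, which is the first iterate of the next stage.

Once a finite stage $j$ is fixed, choose a smooth function $\chi_j$ that equals $1$ near its residuals and is supported in a compact annulus about $0$ that excludes $0$. For small $t_j$, this annulus lies inside the holes of all earlier annuli.

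Require the later $t_i$ to be so small that $\chi_j=1$ at the iterates of stage $j$, and that $\chi_jz_j$ and its derivatives up to order $j+1$ are bounded by $2^{-j-1}$. This imposes finitely many upper bounds on each $t_i$. The series

$$F(x)=x-\sum_j\chi_j(x)z_j$$

converges with all its derivatives. It defines a map in $\mathcal F$ with the required values. A final stage has $z_j=0$ and lies where $F(x)=x$.

For a sequence of finite runs, number their stages consecutively and restrict the sum defining $z_j$ to the same run. □

**The matrices.** From now on, $q=p-1$ if $\varepsilon=0$, and $q=1$ if $\varepsilon>0$. Lemma 3 will show that the algorithm selects this value. Decompose $\mathbb R^{5p}$ orthogonally as $G\oplus H\oplus W\oplus Z$, where $G=G_1\oplus\dots\oplus G_q$ is a sum of planes and

$$\dim H=2q,\qquad\dim W=p-q+1,\qquad\dim Z=4p-3q-1\ge p+2.$$

Fix an isometry $T:G\to H$ and numbers $0<\delta_0,\psi\le1/10$, with $\psi<\varepsilon/2$ if $\varepsilon>0$. Put $B_0=I-K$, where

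$$K=\delta_0T\ \text{ on }G,\qquad K=0\ \text{ on }H\oplus Z,\qquad K=K_W\ \text{ on }W.$$

Here $K_W$ maps $W$ into itself and $\|K_W\|<1$.

At the start of each idle or active stage defined below, we shall have $Q=M+N$. The *main part* $M$ maps $G$ into $H$ and vanishes on $G^\perp$. The matrix $N$ is what remains of the link terms; it has range in $H^\perp$ and vanishes on $G$. The two parts have orthogonal ranges and orthogonal row spaces, so a reduction acts on their singular values separately.

We choose the $t_j$ so that the norms of all link terms sum to at most $\delta_0\sin\psi$. This bounds both $\|N\|$ and the sum of all singular values ever deleted from $N$.

**Idle stages.** Let $Q'$ be the current update matrix without the new link term, and let $s$ be the preceding step. Since $\dim Z\ge p+2$, there is a unit vector $\xi\in Z$ with $Q'\xi=0$ and $s^T\xi=0$. Then $B\xi=\xi$. The stage starting from $t\xi$ has a single iteration, and its update contributes only the next link term.

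**Active stages.** Let $\xi=g\in G$ be a unit vector, and put

$$c=(K-M)g\in H,\qquad\omega=(1+\|c\|^2)^{-1}.$$

Suppose that $c\ne0$ and $Nc=0$. Suppose also that reductions leave the main part unchanged, except possibly in the second iteration. The stage then has three iterations.

1. Since $B(g+c)=g$, the step is $-t(g+c)$ and the new residual is $-tc$. The main part becomes $M_1=M+\omega c(g+c)^T$. Its range and row space are still orthogonal to those of $N$.
2. Now $Bc=(2-\omega)c$, so the step and the new residual are nonzero multiples of $c$. A reduction replaces $M_1$ by $\Pi M_1$, where $\Pi$ projects onto its retained left singular vectors; without a reduction, take $\Pi=I$. The update along $c$ then gives the main part
$$M'=\Pi(M+\omega cg^T). \tag{15}$$
3. Now $Bc=c$, and the stage ends.

The projector $\Pi$ is determined by

$$M_1M_1^T=MM^T+\omega\big(Kg(Kg)^T-Mg(Mg)^T\big). \tag{16}$$

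**The schedule.** We begin with one active stage in each plane, using unit vectors $a_i\in G_i$ and separating these stages by idle ones. The vectors $c=\delta_0Ta_i$ are mutually orthogonal, so $Nc=0$ each time. These initial stages give

$$M=\delta_0\sum_{i=1}^q(Ta_i)r_i^T,\qquad r_i=\frac{a_i}{1+\delta_0^2}. \tag{17}$$

The main part will keep this block form, with changing vectors $a_i,r_i\in G_i$ and $\|a_i\|=1$. Let $J$ denote rotation through $\pi/2$ in $G_i$. A *pumping stage* in $G_i$ is an active stage with

$$g=a_i\cos\psi+Ja_i\sin\psi.$$

Before each pumping stage we insert idle stages, so that a reduction occurs during them and another falls on the second iteration of the pumping stage. If reductions occur every $p-q$ iterations, at most $2p$ idle stages are needed.

Fix a plane and drop its index. With $g$ as above, define $\theta$, $\ell$ and $\lambda$ by

$$a-r=\theta g+\ell Jg,\qquad\lambda=\ell+\sin\psi.$$

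**Lemma 3.** *Under this schedule every reduction selects the value $q$ above, and after the initial stages it deletes all of $N$. It changes the main part only in the second iteration of a pumping stage, where it deletes one singular value of size at most $\delta_0\sin\psi$. After $j$ pumping stages in a plane, the value $\lambda_j$ of $\lambda$ is positive and satisfies*

$$\lambda_j+\frac{\lambda_j^3}3\ge0.8\,\psi j,\qquad\lim_{j\to\infty}\frac{\lambda_j^3}j=\frac{3\sin\psi\cos^2\psi}{1+\delta_0^2\sin^2\psi}. \tag{18}$$

**Proof.** During the initial stages the main part has rank at most $q$. Its nonzero singular values exceed $\delta_0/2$, whereas $\|N\|\le\delta_0\sin\psi$. Reductions therefore preserve the main part. When $\varepsilon>0$ they select $q=1$, because $\psi<\varepsilon/2$.

We continue by induction, maintaining $|\theta|\le1/4$ and $\lambda>0$ in every plane. Both hold for (17). Since $r^Tg=\cos\psi-\theta$ and $r^TJg=-\lambda$, we have

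$$\|r\|\ge\max\{1/2,\lambda\}. \tag{19}$$

Thus $M$ has $q$ singular values of size at least $\delta_0/2$, and a reduction of $M+N$ retains exactly $M$. In particular, the reduction during the idle stages deletes all link terms with rows in $H$. Hence $Nc=0$ in the following pumping stage.

In that stage $c=\delta_0T(\theta a+Ja\sin\psi)\ne0$, so $1-\omega\le10^{-3}$. In the basis $(Ta,TJa)$, the corresponding block of (16) is $\delta_0^2\Gamma$, where

$$\Gamma_{11}=\lambda^2+\omega\cos^2\psi+(1-\omega)(\cos\psi-\theta)^2,\qquad\Gamma_{12}=\omega\sin\psi\cos\psi,\qquad\Gamma_{22}=\omega\sin^2\psi.$$

The larger singular value of this block of $M_1$ is at least $\delta_0\sqrt{\Gamma_{11}}>\delta_0/2$. The smaller is at most $\delta_0\sqrt{\Gamma_{22}}\le\delta_0\sin\psi$. The reduction therefore selects $q$ and deletes exactly the smaller one and $N$.

The retained left singular vector is $Ta'$, where $a'=a\cos\varphi+Ja\sin\varphi$ and

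$$\tan2\varphi=\frac{\omega\sin2\psi}{\Gamma_{11}-\Gamma_{22}},\qquad0<\varphi<\frac\pi4.$$

Here $0.97(1+\lambda^2)\le\Gamma_{11}-\Gamma_{22}\le1.01(1+\lambda^2)$. Using $\frac12\tan2\varphi\cos2\varphi\le\sin\varphi\le\frac12\tan2\varphi$, we obtain

$$\frac{0.9\,\psi}{1+\lambda^2}\le\sin\varphi\le\frac{1.1\,\psi}{1+\lambda^2}. \tag{20}$$

By (15), the new block is $\delta_0(Ta')r'^T$ with

$$r'=(r+\omega\theta g)\cos\varphi+\omega g\sin\psi\sin\varphi.$$

Since $Ja=g\sin\psi+Jg\cos\psi$, it follows that $a'-r'=\mu g+LJg$, where

$$\mu=(1-\omega)(\theta\cos\varphi+\sin\psi\sin\varphi),\qquad L=\ell\cos\varphi+\cos\psi\sin\varphi.$$

The next vector $g'$ is $g$ rotated through $\varphi$. Expressing $a'-r'$ in the basis $(g',Jg')$ gives

$$\theta'=\mu\cos\varphi+L\sin\varphi,\qquad\lambda'-\lambda=(\cos\psi\cos\varphi-\ell\sin\varphi-\mu)\sin\varphi. \tag{21}$$

We have $|\mu|\le10^{-3}$ and $|\ell|\le(1+\lambda^2)/2$. By (20), $|\ell|\sin\varphi\le0.055$ and $\sin\varphi\le0.11$. Hence $|\theta'|\le1/4$, and the bracket in (21) is at least $0.9$. Consequently

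$$\lambda'-\lambda\ge\frac{0.8\,\psi}{1+\lambda^2}.$$

This closes the induction. It also proves the inequality in (18), by convexity of $\lambda+\lambda^3/3$.

As $j\to\infty$, we have $\lambda\to\infty$, so $\varphi\to0$ and $\ell\sin\varphi\to0$. Then (21) gives $|\theta'|\le10^{-3}|\theta|+o(1)$. Therefore $\theta\to0$, $\mu\to0$ and $\omega\to\omega_\infty=(1+\delta_0^2\sin^2\psi)^{-1}$. The formula for $\tan2\varphi$ gives $\lambda^2\sin\varphi\to\omega_\infty\sin\psi\cos\psi$. By (21), $\lambda'^3-\lambda^3\to3\omega_\infty\sin\psi\cos^2\psi$, which proves the limit in (18). □

It remains to check that these steps are uniquely determined. The matrices $I-K+M$ and $I-K+M_1$ are block triangular with invertible diagonal blocks, and they do not depend on the $t_j$. Each link term survives for finitely many iterations. Taking the link terms small enough therefore makes every $B_k$ in the schedule invertible.

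### Problem 1: sharpness of the cube-root law

Take $\delta_0=\delta$ and $K_W=0$, and pump in $G_1$ forever. Let $k$ be the index that follows the $j$-th pumping stage. Since $E_k^TTa=\delta(a-r)$, Lemma 3 gives

$$\|E_k\|\ge\delta(\lambda_j-\sin\psi),\qquad\sum_{i<k}\tau_i\le(j+1)\delta\sin\psi,\qquad k\le(2p+3)j+4p.$$

By (18), along these indices,

$$\liminf\frac{\|E_k\|^3}{\delta^2\sum_{i<k}\tau_i}\ge\frac{3\cos^2\psi}{1+\sin^2\psi}.$$

The right side exceeds $c_0$ for small $\psi$. The same estimates give $\|E_k\|\ge c_1\delta k^{1/3}$ for large $j$. Small $t_j$ ensure $\sum\|x_k\|<\infty$, and Lemma 2 supplies $F$. This proves (a). Since $V_k$ is bounded by (5), the constant $3$ in the first inequality of (8) cannot be lowered.

### Problem 2: breakdown

Again take $\delta_0=\delta$ and $K_W=0$, with $\psi$ depending only on $\varepsilon$. Pump in $G_1$ until $\delta\lambda\ge4$, so that $\delta\|a-r\|\ge3$. Then insert idle stages, ending with one in which a reduction occurs. By (18), all this takes $O(p\psi^{-1}\delta^{-3})$ iterations.

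Put $E=K-M$. Then $E^2=0$, so $(I-E)^{-1}=I+E$. For $0\le u\le1$, let

$$w_u=\frac{a-r}{\|a-r\|}-uTa.$$

The quantity

$$w_u^T(I-E)^{-1}w_u=1+u^2-u\delta\|a-r\|$$

is positive at $u=0$ and negative at $u=1$.

Start a final stage, at index $k$, with residual $t(I-E)w_u$. Only the newest link term is present. Write $\tilde B=B_0+\tilde Q_k$ and $s=s_k$. As $t\to0$, uniformly in $u$,

$$B_k=I-E+O(t),\qquad\tilde B=I-E+O(t),\qquad s=-t\big(w_u+O(t)\big).$$

These objects are continuous in $u$, since $\sigma_q(Q_k)>\sigma_{q+1}(Q_k)$ for small $t$. For small fixed $t$, we can therefore choose $u$ with $s^T\tilde B^{-1}s=0$.

Let $\zeta=\tilde B^{-T}s$. We have $B_{k+1}=\tilde B+(s-\tilde Bs)s^T/\|s\|^2$ and $F(x_{k+1})=s-B_ks$. Hence

$$\zeta^TB_{k+1}=0,\qquad\zeta^TF(x_{k+1})=-s^T\tilde B^{-1}B_ks=-\|s\|^2\big(1+O(t)\big)\ne0.$$

The next linear system has no solution. Applying Lemma 2 to these runs for $\delta=1/10,1/11,\dots$ proves (b).

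### Problem 3: no guaranteed gain from memory or accuracy

Let $P$ be the cyclic shift of an orthonormal basis $f_0,\dots,f_{p-q}$ of $W$, and put

$$K_W=I-(I-\rho P)^{-1}.$$

Then $\|K\|=\|K_W\|=\rho/(1-\rho)$. If $\varepsilon=0$, then $\dim W=2$ and $\sigma_3(K)\le\delta_0$.

Pump in each plane until all $q$ nonzero singular values of $M$ exceed $2$, and also $2/\varepsilon$ if $\varepsilon>0$. This is possible by (18) and (19). Insert idle stages, ending with one in which a reduction occurs. Then start a final stage with $\xi=(I-\rho P)^{-1}f_0$. We claim that its residuals and steps are

$$t\rho^iP^i\xi\qquad\text{and}\qquad-t\rho^iP^if_0,\qquad i=0,1,\dots \tag{22}$$

Inductively, $Q=M+N+K_W\Pi$. Here $N$ is the last link term or zero, and $\Pi$ projects onto the steps of this stage used in updates since the last reduction. There are at most $p-q$ such steps, so they are orthogonal to each other and to $P^if_0$. Hence $QP^if_0=0$ and $BP^if_0=P^i\xi$.

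The matrix $B$ is invertible, because it is block triangular and its block on $W$ is $I-K_W(I-\Pi)$. The step is therefore the one in (22). The next residual is also as claimed, because $\xi-f_0=\rho P\xi$.

Finally, $N+K_W\Pi$ has norm less than $2$, and its range and row space are orthogonal to those of $M$. Each reduction therefore retains exactly $M$ and, if $\varepsilon>0$, passes the accuracy test. This closes the induction.

Since $F(x)=x$ throughout the final stage, (22) proves (c) and completes the proof of Theorem 3. □

The steps (22) are exactly those of the chord method. In Problems 1 and 3, small $t_j$ ensure that every step at least halves $\|F\|$. A test for decrease of the residual would thus not detect the deterioration.

### Problem 4: the value of memory

Let $\varepsilon=0$ and $0<b<1$. Consider all problems and initial data, in all dimensions $n\ge p$, that satisfy (CA) and

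$$\beta\gamma\|e_0\|\le\tfrac1{24},\qquad\beta\sigma_j(K)\le\tfrac18j^{-b}\quad\text{for all }j.$$

Let $\Lambda_\kappa(p)$ be the supremum of $\limsup\|e_k\|^{1/k}$ over the infinite runs of Algorithm 1 in this class.

**Corollary 1.** *For every $p\ge2$,*

$$\Lambda_0(p)\ge\frac1{17},\qquad\frac{(p+1)^{-b}}9\le\Lambda_1(p)\le\frac{5\,p^{-b}}{8(1-b)}.$$

**Proof.** The first bound is Theorem 3(c) with $\rho=1/17$ and $\delta_0=1/(40p)$. The last follows from (10), since $\beta S_p\le p^{1-b}/(8(1-b))$.

For the remaining bound, let $P$ be the cyclic shift of an orthonormal basis $f_0,\dots,f_p$ of $\mathbb R^{p+1}$. Take

$$F(x)=(I-\rho P)x,\qquad B_0=I,\qquad F(x_0)=f_0,\qquad\frac\rho{1-\rho}=\frac{(p+1)^{-b}}8.$$

Here $K=-\rho P$, $\beta=1/(1-\rho)$ and $\gamma=0$, so the problem belongs to the class.

Inductively, $s_k=-F(x_k)=-\rho^kP^kf_0$ and $Q_k=K\Pi_k$, where $\Pi_k$ projects onto at most $p$ of the most recent steps. Indeed, these steps are orthogonal to $P^kf_0$, and all nonzero singular values of $Q_k$ equal $\rho$. A soft reduction therefore leaves $Q_k$ unchanged if its rank is less than $p$, and annihilates it otherwise. The convergence factor is $\rho\ge(p+1)^{-b}/9$. □

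## 4. Conclusion

Under hard thresholding, the error of the Broyden matrix grows at most like the cube root of the accumulated truncation errors, and this law is sharp. Hypothesis (3) cannot simply be dropped from the convergence theorem for BRR and DBRR, since neither method is locally convergent under (CA) alone. For good initial data, breakdown can occur only after the error has become extremely small, so our examples are consistent with the favourable experiments in [6].

Soft thresholding gives local linear convergence under conditions independent of $n$, $p$ and $\varepsilon$. It also gives the bound (10), which relates the rate to the memory and the accuracy before the iteration starts.

We have not determined whether hard thresholding can break down on affine systems with arbitrarily small $\beta\delta$, or whether (10) is sharp for faster decay of the singular values. A numerical comparison of the two rules also remains to be done.
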